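\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\rP{\mathrm{P}}
\def\rC{\mathrm{C}}

\title{Minimax signal detection under noise assumptions\\ of any finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study signal detection in the finite-dimensional sequence model for an arbitrary set of signals. Both error probabilities, $\alpha,\beta\le1/4$, must be controlled uniformly over a class of noise distributions. We assume only that functions of the noise of degree at most $d$ obey Gaussian-type second moment bounds, with a constant $A\ge4$. The degree is either the polynomial degree or the number of interacting coordinates. We show that the minimax separation radius is determined by the largest eigenvalue of the degree-$d$ likelihood ratio kernel under a least favourable prior, up to a factor in the noise level that depends only on $A$ and $\beta$. If the noise matches $k\ge2$ Gaussian moments, or is $k$-wise independent standard Gaussian, the radius lies, up to such factors, between the low-degree thresholds of order $k$ at level $\alpha^2$ and of order $\lfloor k/2\rfloor$ at level $\alpha$. These thresholds, introduced to predict computational barriers, are therefore statistical barriers under weak noise assumptions. For example, for $k\ge4$ and fixed $\alpha,\beta,q$, symmetric rank-one tensors of order $q\ge2$ on $\R^N$ have squared separation radius of order $\eps^2N^{q/2}(k\wedge N)^{1-q/2}$. The main tool is a dimension-free small-ball inequality for smoothed functions of degree $d$, which holds in particular under $2d$-wise independence.
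\end{abstract}

\section{Introduction}
We observe the sequence model
\begin{equation}\label{model}
y_i=b_i\theta_i+\eps\,\xi_i,\qquad i=1,\dots,n.
\end{equation}
The numbers $b_i>0$ and the noise level $\eps>0$ are known, and the signal $\theta$ lies in a given set $\Theta\subset\R^n$. The law of the noise $\xi$ is only known to belong to a class $\Xi$. The aim is to decide whether $\theta=0$.

The classical theory takes $\Xi$ to consist of one standard Gaussian vector; see \cite{Baraud,CCT,IS,LLM}, and \cite{APV} for a lower bound valid for general sets. Correlated Gaussian noise is treated, for sparse signals, in \cite{KG,WYT}. Marteau and Sapatinas \cite{MS} asked what survives when neither Gaussianity nor independence is assumed. For ellipsoids they found two regimes.
\begin{itemize}
\item If the coordinates of $\xi$ are only standardized, with bounded fourth moments, the separation rates deteriorate to the rates of estimation.
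\item If pairs of coordinates are Gaussian and their correlations decay fast enough, the classical rates return in the benchmark problems.
\end{itemize}
This raises a general question. \emph{For a given set of signals, how much must be known about the noise in order to reach a given separation radius?}

We answer this question for every $\Theta$ and for a hierarchy of assumptions indexed by a degree $d$. For ellipsoids the polynomial degrees $d=1$ and $d=2$ give the two rates above, and nothing changes afterwards. For sparse, matrix or tensor signals the radius may keep decreasing with $d$ for a long time.

The answer involves the low-degree likelihood ratio \cite{Hopkins,KWB,Wein} and its coordinate version \cite{Kunisky}. These objects are used to predict the limits of efficient algorithms under independent noise. The prediction is conjectural, and false in full generality \cite{HW,Mao}. Rigorous consequences of low-degree bounds for particular families of statistics are given in \cite{HKKLMT}; see also \cite{NW,LDUB} for constructions of tests under Gaussian noise. Here the same thresholds describe the limits of \emph{all} tests, with no computational restriction, once the noise is uncertain.

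Throughout, $\alpha,\beta\le1/4$. Theorem \ref{thm1} determines the separation radius under second moment bounds of degree $d$ with a constant $A\ge4$, up to a factor in $\eps$ depending only on $(A,\beta)$. Theorem \ref{thm2} shows that exact knowledge of $2d$ moments, or of all $2d$-dimensional marginals, can at best double the degree and square the level.

The main difficulty is the type II error. A low-degree statistic with a large mean under the alternative can still be small with high probability. The anticoncentration inequality of \cite{CW} needs a log-concave law, and the Paley--Zygmund inequality only gives a probability exponentially small in $d$. We overcome this with a small-ball inequality (Proposition \ref{p:small}) that uses second moments of degree-$d$ functions and nothing else.

\medskip
We write $Z$ for a standard Gaussian vector and $\gamma$ for its law. For functions, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\gamma$, and $\E f$ means $\E f(Z)$. For vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. The orthonormal Hermite polynomials are $\phi_m$, $m\in\{0,1,\dots\}^n$, with $|m|=\sum_im_i$ and $\hat f(m)=\langle f,\phi_m\rangle$. For $0\le t\le1$ we set $\bar t=\sqrt{1-t^2}$ and
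$$T_tf(x)=\E f(tx+\bar tZ),$$
so that $T_t\phi_m=t^{|m|}\phi_m$. Priors are finitely supported, and $u\wedge v=\min(u,v)$.

\section{Minimax Signal Detection}
Write $\mu=(b_i\theta_i)_{i\le n}$. The hypothesis $\theta=0$ is tested against $\theta\in\Theta$, $\|\theta\|\ge r$, that is, against
$$\mu\in S_r:=\{(b_i\theta_i)_{i\le n}:\ \theta\in\Theta,\ \|\theta\|\ge r\}.$$
Fix $\alpha,\beta\in(0,1/4]$. As in \cite{MS}, both errors are maximized over the noise.

\begin{definition}
A set $S\subset\R^n$ is detectable under $\Xi$ if some measurable $\Psi:\R^n\to\{0,1\}$ satisfies
$$\sup_{\xi\in\Xi}\Pr(\Psi(\eps\xi)=1)\le\alpha,\qquad \sup_{\mu\in S,\ \xi\in\Xi}\Pr(\Psi(\mu+\eps\xi)=0)\le\beta.$$
The minimax separation radius $\tilde r_\eps(\Xi)$ is the infimum of the $r>0$ such that $S_r$ is detectable under $\Xi$.
\end{definition}

We use two notions of degree for a multi-index $m$:
$$(\rP)\quad\deg m=|m|,\qquad\qquad(\rC)\quad\deg m=\#\{i:m_i\ne0\}.$$
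A statement without the superscript $\rP$ or $\rC$ holds for either notion, used consistently. Let $V_d$ be the linear span of the $\phi_m$ with $\deg m\le d$, and $\overline V_d$ its closure in $L^2(\gamma)$. Thus $\overline V_d^{\rP}$ consists of the polynomials of degree at most $d$, and $\overline V_d^{\rC}$ of the sums of square-integrable functions of at most $d$ coordinates.

\begin{definition}
For $d\ge1$ and $A\ge1$, the class $\Xi_d(A)$ consists of the random vectors $\xi$ such that
\begin{equation}\label{class}
\E\,p(\xi)^2\le\sum_mA^{1+|m|}\,\hat p(m)^2\qquad\text{for all }p\in V_d.
\end{equation}
\end{definition}

We have $Z\in\Xi_d^{\rC}(A)\subset\Xi_d^{\rP}(A)$, and the classes decrease with $d$. Some examples follow.
\begin{itemize}
\item Centered noise with covariance matrix at most $A^2\,\mathrm{Id}$ lies in $\Xi_1^{\rP}(A)$.
\item Independent standardized variables with bounded fourth moments, and all their orthogonal transforms, lie in $\Xi_2^{\rP}(A)$ for $A$ depending only on the bound.
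\item Standardized noise with Gaussian pairs and $\max_i\sum_l|\mathrm{Cov}(\xi_i,\xi_l)|\le A$ lies in $\Xi_1^{\rC}(A)$, by Mehler's formula. This covers the additional assumption of \cite{MS} when its decay exponent exceeds $1$.
\item Standard Gaussian variables that are $2d$-wise independent lie in $\Xi_d^{\rC}(1)$.
\end{itemize}

The degree-$d$ likelihood ratio kernel is $K_d(\mu,\mu')=\sum_{1\le\deg m\le d}\mu^m\mu'^m/m!$. Explicitly,
$$K_d^{\rP}(\mu,\mu')=\sum_{j=1}^d\frac{\langle\mu,\mu'\rangle^j}{j!},\qquad K_d^{\rC}(\mu,\mu')=\sum_{1\le|I|\le d}\ \prod_{i\in I}\big(e^{\mu_i\mu_i'}-1\big).$$
For a prior $\pi$, let $\lambda_d(\pi,\eps)$ be the largest eigenvalue of the integral operator on $L^2(\pi)$ with kernel $K_d(\mu/\eps,\mu'/\eps)$. With $\mu,\mu'$ independent of law $\pi$, put
\begin{equation}\label{chi}
\chi_d^2(\pi,\eps)=\E K_d(\mu/\eps,\mu'/\eps)=\sum_{1\le\deg m\le d}\frac{(\E\mu^m)^2}{m!\,\eps^{2|m|}}.
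\end{equation}
Then $1+\chi_d^2$ is the squared norm of the low-degree likelihood ratio. Testing the operator on constants gives $\chi_d^2\le\lambda_d$. We write $\lambda_d(S,\eps)$ and $\chi_d^2(S,\eps)$ for the infima over all priors on $S$, with $\inf\emptyset=\infty$.

\section{Control of the Upper and Lower Bounds}
\subsection{A sum-of-squares test and the upper bound}
The test rests on the following inequality.

\begin{proposition}\label{p:small}
There are $\tau,c_0\in(0,1)$, depending only on $(A,\beta)$, such that for all $n,d\ge1$, $\xi\in\Xi_d(A)$ and $f\in\overline V_d$,
$$\Pr\Big(T_\tau(f^2)(\xi)<c_0^{\,d}\,(\E f)^2\Big)\le\beta.$$
\end{proposition}

\noindent The proof is given in Section \ref{s:small}.

\medskip\noindent\textbf{Remark:} The smoothing cannot be dropped: $1+x_1$ vanishes with probability $1/2$ under Rademacher noise. Controlling a polynomial through its Gaussian neighbourhood is an idea from the theory of pseudorandom generators \cite{Kane,OST}. The point here is that $\tau$ does not depend on $d$ and that the loss is only exponential in $d$. Such a loss is absorbed by a constant factor in $\eps$.

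\medskip
Set $B=4/c_0$, $t=1/(A\sqrt B)$ and $C=1/(t\tau)$. Let $p_1,p_2,\ldots\in\overline V_d$ be centered, with $\sum_l\|p_l\|_2^2\le1$. Let $p_{l,j}$ be the part of the Hermite expansion of $p_l$ with $\deg m=j$. We consider the test
\begin{equation}\label{test}
\Psi(y)=\mathbf 1\{Q(y/\eps)\ge1/\alpha\},\qquad Q=\sum_{j=1}^dB^j\sum_lT_\tau\big[(T_tp_{l,j})^2\big].
\end{equation}

\begin{proposition}\label{p:upper}
The test (\ref{test}) has type I error at most $\alpha$ under $\Xi_d(A)$. If $\lambda_d(S,C\eps)\ge1/\alpha$, the $p_l$ can be chosen so that its type II error over $S$ and $\Xi_d(A)$ is at most $\beta$.
\end{proposition}

\noindent The proof is given in Section \ref{s:upper}.

\subsection{The lower bound}
\begin{proposition}\label{p:lower}
If $A\ge4$ and $\lambda_d(S,\eps)<1/\alpha$, then $S$ is not detectable under $\Xi_d(A)$.
\end{proposition}

\noindent The proof is given in Section \ref{s:lower}.

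\section{Minimax Separation Radius}
Define the two low-degree radii
$$r_d(\eps,\alpha)=\inf\{r>0:\lambda_d(S_r,\eps)\ge1/\alpha\},\qquad \bar r_d(\eps,\alpha)=\inf\{r>0:\chi^2_d(S_r,\eps)\ge1/\alpha\}.$$
Note that $r_d\le\bar r_d$.

\begin{thm}\label{thm1}
Let $\alpha,\beta\in(0,1/4]$ and $A\ge4$. There is $C=C(A,\beta)$ such that, for both notions of degree and all $n,d\ge1$, $\Theta\subset\R^n$, $b$ and $\eps>0$,
$$r_d(\eps,\alpha)\ \le\ \tilde r_\eps(\Xi_d(A))\ \le\ r_d(C\eps,\alpha).$$
If $\Theta$ is star-shaped about $0$, the right-hand side is at most $C\,r_d(\eps,\alpha)$. For the polynomial degree and even $d$, we also have
$$\bar r_d(\eps/4,\alpha)\ \le\ \tilde r_\eps(\Xi^{\rP}_d(A))\ \le\ \bar r_d(C\eps,\alpha).$$
\end{thm}

\noindent The proof is given in Section \ref{s:thm1}.

\medskip\noindent\textbf{Remark:} The degree and the level are the same on both sides, and $C$ depends on neither. The theorem therefore also describes the dependence of the radius on $\alpha$, an issue raised in the concluding section of \cite{MS}.

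\medskip\noindent\textbf{Remark:} In case $(\rP)$ the statistic $Q$ is a polynomial of degree at most $2d$. Hence, if any test succeeds under $\Xi_d^{\rP}(A)$, then thresholding such a polynomial succeeds once the noise level is divided by $C$. Given its coefficients, this polynomial can be evaluated in $(n+1)^{O(d)}$ arithmetic operations.

\section{Additional Conditions on the Noise}
\subsection{Exact moments and limited independence}
Condition (\ref{class}) is only an inequality, and one may hope to do much better when the moments are known exactly. Let
$$\mathcal M_k=\{\xi:\ \E p(\xi)=\E p(Z)\text{ for all }p\in V_k\}.$$
Thus $\mathcal M_k^{\rP}$ is the class of vectors whose mixed moments up to order $k$ are standard Gaussian. Since a Gaussian law is determined by its moments, $\mathcal M_k^{\rC}$ is the class of vectors in which any $k$ coordinates are independent $N(0,1)$ variables. For $k\ge2$ we have $\mathcal M_k\subset\Xi_{\lfloor k/2\rfloor}(1)$.

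\begin{proposition}\label{p:exact}
If a prior $\pi$ on $S$ satisfies $\chi_k(\pi,\eps/24)\le1/\alpha$, then $S$ is not detectable under $\mathcal M_k$.
\end{proposition}

\noindent The proof is given in Section \ref{s:exact}. It corrects the moments of the alternative by a mixture, as O'Donnell and Zhao \cite{OZ} do on the discrete cube. Their bound carries a factor $e^k$, which we avoid by truncating an independent part of the Gaussian noise.

\begin{thm}\label{thm2}
Let $\alpha,\beta\in(0,1/4]$. There is $C=C(\beta)$ such that, for both notions of degree and all $k\ge2$, $n\ge1$, $\Theta\subset\R^n$, $b$ and $\eps>0$,
$$\bar r_k(\eps/24,\alpha^2)\ \le\ \tilde r_\eps(\mathcal M_k)\ \le\ r_{\lfloor k/2\rfloor}(C\eps,\alpha)\ \le\ \bar r_{\lfloor k/2\rfloor}(C\eps,\alpha).$$
\end{thm}

\noindent This follows at once from Proposition \ref{p:exact} and from Proposition \ref{p:upper} with $A=1$.

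\subsection{Benchmark problems}
In this subsection $\alpha,\beta$ and $A\ge4$ are fixed. Constants, including those implicit in $\asymp$, may depend on them and on the tensor order $q$. Let $\mathcal E_a=\{\theta:\sum_ia_i^2\theta_i^2\le1\}$, with $a$ positive and non-decreasing.

\begin{proposition}\label{p:ex}
\begin{enumerate}
\item[(i)] Let $\Theta=\mathcal E_a$. Then
$$\tilde r_\eps^2(\Xi_1^{\rP}(A))\asymp\max\{\|\theta\|^2:\theta\in\mathcal E_a,\ \max_ib_i|\theta_i|\le\eps\}.$$
If $Z\in\Xi$ and $\Xi$ is contained in $\Xi_2^{\rP}(A)$ or in $\Xi_1^{\rC}(A)$, then
$$\tilde r_\eps^2(\Xi)\asymp\max\Big\{\|\theta\|^2:\theta\in\mathcal E_a,\ \sum_ib_i^4\theta_i^4\le\eps^4\Big\}.$$
\item[(ii)] Let $b\equiv1$, and let $\Theta$ consist of the vectors with at most $s$ nonzero entries, $1\le s\le n$. If $Z\in\Xi\subset\Xi_1^{\rC}(A)$, then $\tilde r_\eps^2(\Xi)\asymp\eps^2s\log(1+\sqrt n/s)$. For $s=1$ and every $d\ge1$,
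$$\tilde r_\eps^2(\Xi_d^{\rP}(A))\asymp\eps^2\min_{1\le j\le d}j\,n^{1/j}.$$
\end{enumerate}
In (iii) and (iv), let $b\equiv1$, $N\ge3$, $k\ge4$ and $\mathcal M_k^{\rC}\subset\Xi\subset\Xi^{\rP}_{\lfloor k/2\rfloor}(A)$.
\begin{enumerate}
\item[(iii)] For $q\ge2$ and $\Theta=\{h\,u^{\otimes q}:h\in\R,\ u\in\R^N\}$,
$$\tilde r_\eps^2(\Xi)\asymp\eps^2N^{q/2}(k\wedge N)^{1-q/2}.$$
\item[(iv)] Let $\sqrt N\le s\le N$, and let $\Theta$ consist of the $N\times N$ matrices equal to a nonnegative constant on an $s\times s$ submatrix and to zero elsewhere. Then, for some constants $c',C'>0$,
$$c'\Big(\frac{N^2}{s^2}\wedge\frac{s^2}{k\wedge s}\Big)\le\frac{\tilde r_\eps^2(\Xi)}{\eps^2}\le C'\Big(\frac{N^2}{s^2}\wedge\frac{s^2\log^2N}{k\wedge s}\Big).$$
\end{enumerate}
\end{proposition}

\noindent The proof is given in Section \ref{s:ex}. Table \ref{tab} shows the effect of limited independence.

\begin{table}[h]
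\centering
\begin{tabular}{|l|c|c|}
\hline
$\tilde r_\eps^2/\eps^2$ & $k$-wise independent noise & independent noise\\
\hline
$s$-sparse vectors, $k\ge2$ & $s\log(1+\sqrt n/s)$ & $s\log(1+\sqrt n/s)$\\
rank-one tensors, $k\ge4$ & $N^{q/2}(k\wedge N)^{1-q/2}$ & $N$\\
submatrices, $k\ge4$, $s\ge\sqrt N$ & $(N^2/s^2)\wedge(s^2/(k\wedge s))$ & $(N^2/s^2)\wedge s$\\
\hline
\end{tabular}
\caption{\textit{Separation rates for standard Gaussian coordinates. The last row is up to a factor $\log^2N$.}}\label{tab}
\end{table}

\noindent\textbf{Remark:} For every $D\le n$, the first maximum in (i) lies between $(\eps^2\sum_{i\le D}b_i^{-2})\wedge a_D^{-2}$ and $\eps^2\sum_{i\le D}b_i^{-2}+a_D^{-2}$. Up to constants, these are the bounds of \cite{MS}. The second maximum is the classical rate. Part (ii) shows that the two notions of degree really differ: pairwise independent Gaussian coordinates suffice for a single spike, whereas polynomial moments are needed up to order $\log n$.

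\medskip\noindent\textbf{Remark:} The rate in (iii) is the conjectured trade-off for tensor PCA between signal strength and running time $N^{O(k)}$ \cite{KWB,WEM}. In (iv) with $s\le N^{2/3}$, bounded $k$ gives the polynomial-time boundary, which Ma and Wu \cite{MW} derived from the planted clique hypothesis. For $k\ge s$ we recover the boundary of Butucea and Ingster \cite{BI}, up to logarithms. Here all these rates are unconditional minimax rates.

\section{Concluding Remarks}
The order up to which the noise is controlled plays the same role in minimax detection as the degree in the low-degree method. This holds for every set of signals in $\R^n$, with constants free of the dimension.

Three questions remain open here. Our constants are not sharp. In Theorem \ref{thm2} the two bounds differ by a factor two in the degree and in $\log(1/\alpha)$; this does not affect the rates in Table \ref{tab}, but it can matter for other sets. Finally, the functions $p_l$ are obtained by duality, and we do not claim that they can be computed efficiently for a general $\Theta$.

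\section{Appendix}
\subsection{Gaussian tools}
Nelson's inequality \cite[Chapter 5]{Janson} states that $\|T_tf\|_4\le\|f\|_2$ for $t\le3^{-1/2}$. Together with H\"older's inequality, it gives for polynomials of degree at most $d$
\begin{equation}\label{hyper}
\|f\|_4\le3^{d/2}\|f\|_2,\qquad\|f\|_2\le3^d\|f\|_1.
\end{equation}
Borell's reverse inequality \cite{Borell} states that $\|T_tg\|_{p'}\ge\|g\|_p$ for $g\ge0$, $p'\le p<1$ and $t^2\le(1-p)/(1-p')$. We use the case
\begin{equation}\label{rev}
\E\big[1/T_tg\big]\le(\E\sqrt g)^{-2},\qquad t\le1/2.
\end{equation}
We also use the addition formula
\begin{equation}\label{add}
\phi_m(tx+\bar tz)=\sum_{m'\le m}\binom m{m'}^{1/2}t^{|m'|}\,\bar t^{\,|m-m'|}\phi_{m'}(x)\,\phi_{m-m'}(z).
\end{equation}
It implies that, for $\xi\in\Xi_d(A)$, $g\in\overline V_d$ and $0\le t<1$,
\begin{equation}\label{F}
\E\,T_t(g^2)(\xi)\le\sum_mA^{1+|m|}\hat g(m)^2.
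\end{equation}
Indeed, for $g\in V_d$, apply (\ref{class}) to $g(t\,\cdot+\bar tz)$ and average over $z\sim\gamma$. By (\ref{add}) the resulting bound is $A\sum_m(At^2+\bar t^{\,2})^{|m|}\hat g(m)^2$. The general case follows from Fatou's lemma, since $t\xi+\bar tZ$ has a density.

Finally, put $\ell_\mu=\sum_{1\le\deg m\le d}\mu^m\phi_m/\sqrt{m!}$. Then $K_d(\mu,\mu')=\langle\ell_\mu,\ell_{\mu'}\rangle$, and
\begin{equation}\label{shift}
\E p(\mu+Z)=\E p+\langle p,\ell_\mu\rangle,\qquad p\in\overline V_d.
\end{equation}
Moreover, $\lambda_d(\pi,\eps)$ is the norm of the operator $\E_\pi[\ell_{\mu/\eps}\otimes\ell_{\mu/\eps}]$, which has the same nonzero eigenvalues as the kernel operator.

\subsection{Proof of Proposition \ref{p:small}}\label{s:small}
Since $\|f\|_2\ge|\E f|$, case $(\rP)$ follows from the next lemma.

\begin{lemma}\label{l:poly}
Let $\rho=(\beta/(72A^2))^3$ and $c=\beta/(6A)$. If $\xi\in\Xi_d^{\rP}(A)$ and $f$ is a polynomial of degree at most $d$, then
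$$\Pr\big(T_{\rho^2}(f^2)(\xi)<c^{2d}\|f\|_2^2\big)<\beta.$$
\end{lemma}

\noindent\emph{Proof.} We may assume $\|f\|_2=1$. Suppose that the event $E=\{T_{\rho^2}(f^2)(\xi)<c^{2d}\}$ has probability at least $\beta$. We represent $E$ by a polynomial, which need not be nonnegative, and use that polynomial as a multiplier.

Put $l=\lfloor d/3\rfloor$ and $X=\rho\xi+\bar\rho Z'$, where $\xi,Z',Z$ are independent and $Z'\sim\gamma$. For a polynomial $W(x,z)$, the norms $\|W\|_p$ refer to $\gamma\otimes\gamma$, and we write
$$[W]=\big(\E\,\mathbf 1_EW(X,Z)^2\big)^{1/2}.$$
By (\ref{F}),
\begin{equation}\label{dom}
[W]\le A^d\|W\|_2\quad\text{if $W$ has degree at most $d$ in $x$.}
\end{equation}

\emph{Truncating $f$.} Let $U(x,z)=f(\rho x+\bar\rho z)$, so that
$$[U]^2=\E[\mathbf 1_E\,T_{\rho^2}(f^2)(\xi)]<c^{2d}.$$
Let $F$ be the orthogonal projection of $U$ on the polynomials of degree at most $l$ in $x$. It has total degree at most $d$, and $\|F\|_2\le1$. By (\ref{add}),
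\begin{equation}\label{tail}
\|U-F\|_2^2=\sum_m\hat f(m)^2\sum_{i>l}\binom{|m|}i\rho^{2i}\bar\rho^{\,2(|m|-i)}\le2^d\rho^{2(l+1)}.
\end{equation}

\emph{Representing $E$.} Let $h$ be the polynomial of degree at most $3l$ such that $\E[\mathbf 1_Ep(\xi)]=\langle h,p\rangle$ for all $p\in V^{\rP}_{3l}$. Taking $p=1$ gives $\E h\ge\beta$. Taking $p=h$ and using (\ref{class}) gives $\|h\|_2\le A^d$. Write $T_\rho h=h_0+h_1$, where $h_0$ is the part with $|m|\le l$. Then
$$\E h_0\ge\beta,\qquad\|h_0\|_2\le A^d,\qquad\|h_1\|_2\le A^d\rho^{l+1}.$$
We regard $h_0,h_1$ as functions of $x$. As $T_\rho$ is self-adjoint, every polynomial $W$ of degree at most $3l$ in $x$ satisfies
$$\E[\mathbf 1_EW(X,Z)]=\langle h_0+h_1,W\rangle.$$

\emph{The multiplier.} Take $v=h_0F$ and $W=vF$. By (\ref{hyper}), $\|vF\|_2\le3^{(l+2d)/2}\|v\|_2\le4^d\|v\|_2$. Since $\langle h_0,vF\rangle=\|v\|_2^2$, the Cauchy--Schwarz inequality and (\ref{dom}) give
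$$\|v\|_2^2-(4A)^d\rho^{l+1}\|v\|_2\le\E[\mathbf 1_E\,(vF)(X,Z)]\le A^d\|v\|_2\,[F].$$
Hence
\begin{equation}\label{key}
[F]\ge A^{-d}\|v\|_2-4^d\rho^{l+1}.
\end{equation}

It remains to bound $\|v\|_2$ from below, which involves only the Gaussian measure. By Cauchy--Schwarz, (\ref{rev}) and (\ref{hyper}),
$$\|h_0U\|_2^2=\E[h_0^2\,T_\rho(f^2)]\ge\frac{(\E|h_0|)^2}{\E[1/T_\rho(f^2)]}\ge\beta^2\|f\|_1^2\ge\beta^29^{-d}.$$
By (\ref{hyper}) and (\ref{tail}),
$$\|h_0(U-F)\|_2\le A^d3^{(l+d)/2}2^{d/2}\rho^{l+1}\le(3A)^d\rho^{l+1}.$$
Thus $\|v\|_2\ge\beta3^{-d}-(3A)^d\rho^{l+1}$. Also $[U-F]\le A^d2^{d/2}\rho^{l+1}$, by (\ref{dom}) and (\ref{tail}). Inserting these bounds in (\ref{key}) and using $l+1\ge d/3$, we obtain
$$[U]\ge\beta(3A)^{-d}-3(4A)^d\rho^{d/3}\ge\tfrac12\beta(3A)^{-d}\ge c^d.$$
This contradicts $[U]<c^d$. \hfill$\Box$

\medskip
Functions in $\overline V_d^{\rC}$ do not satisfy (\ref{hyper}): their norm may come from very rare values of a single coordinate. The next lemma removes this obstacle.

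\begin{lemma}\label{l:coord}
Let $f\in\overline V_d^{\rC}$ with $\|T_{1/2}f\|_2=1$. There is $\psi\in\overline V_d^{\rC}$ such that
$$\psi^2\le5^d\,T_{1/2}(f^2)\ \text{ everywhere},\qquad\E\psi\ge(2/3)^d,\qquad\|\psi\|_2^2\le2^d.$$
\end{lemma}

\noindent\emph{Proof.} First work in one dimension. Let $\kappa_x=N(x/2,3/4)$ and $Mu=T_{1/2}u-\E u$. By Cauchy--Schwarz,
$$(T_{1/2}u(x'))^2\le e^{(x-x')^2/3}\int u^2\,d\kappa_x.$$
Integrating in $x'$ gives
\begin{equation}\label{oned}
\|Mu\|_2^2\le\sqrt3\,e^{x^2}\int u^2\,d\kappa_x\le5\int u^2\,d\kappa_x\qquad\text{for }|x|\le1.
\end{equation}

In dimension $n$, let $g=T_{1/2}f$. Let $g_I$ be the part of its Hermite expansion in which $m$ has support $I$, and put $g^J=\sum_{I\supset J}g_I$. These functions vanish when the index set has more than $d$ elements.

For $x\in\R^n$, let $(f_{x,J})_J$ be the Hoeffding decomposition of $f$ under $\kappa_x=\bigotimes_i\kappa_{x_i}$. Thus $f_{x,J}$ is obtained from $f$ by integrating out the coordinates outside $J$ and centering in each coordinate of $J$, and
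$$\sum_J\|f_{x,J}\|^2_{L^2(\kappa_x)}=T_{1/2}(f^2)(x).$$
Since $M$ annihilates constants, applying $M$ in each coordinate of $J$ maps $f_{x,J}$ to $g^J(\cdot,x_{J^c})$. Let $\iota_J(x)=\prod_{i\in J}\mathbf 1\{|x_i|\le1\}$. Tensorizing (\ref{oned}) yields
\begin{equation}\label{tens}
\sum_{|J|\le d}\iota_J(x)\,\|g^J(\cdot,x_{J^c})\|_2^2\le5^d\,T_{1/2}(f^2)(x),
\end{equation}
where each norm is taken in the variables indexed by $J$.

With the same convention for inner products, define
$$\psi(x)=\sum_{|J|\le d}\iota_J(x)\,\big\langle g^J(\cdot,x_{J^c}),g_J\big\rangle.$$
The contribution of $g_I$ depends only on $x_I$, so $\psi$ is a sum of functions of at most $d$ coordinates. As $\sum_J\|g_J\|_2^2=1$, Cauchy--Schwarz bounds $\psi(x)^2$ by the left-hand side of (\ref{tens}). This proves the first claim, and also
$$\|\psi\|_2^2\le\sum_J\|g^J\|_2^2=\sum_I2^{|I|}\|g_I\|_2^2\le2^d.$$
Finally, $\E\psi=\sum_J\Pr(|Z_1|\le1)^{|J|}\|g_J\|_2^2\ge(2/3)^d$. \hfill$\Box$

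\medskip
We now prove case $(\rC)$. We may assume $\E f\ne0$ and normalize $\|T_{1/2}f\|_2=1$, so that $|\E f|\le1$. Let $\rho,c$ be the constants of Lemma \ref{l:poly} for $\beta/2$, and let $\sigma^2=\beta c^2/(8A^2)$. With $\psi$ from Lemma \ref{l:coord}, write $T_\sigma\psi=\psi_0+\psi_1$, where $\psi_0$ is the part with $|m|\le d$.

The polynomial $\psi_0$ has mean at least $(2/3)^d$, and $\xi\in\Xi_d^{\rP}(A)$. By Lemma \ref{l:poly}, outside an event of probability at most $\beta/2$,
$$T_{\rho^2}(\psi_0^2)(\xi)\ge(2c/3)^{2d}.$$
By (\ref{F}) and Markov's inequality, outside another such event,
$$T_{\rho^2}(\psi_1^2)(\xi)\le\frac2\beta\,A(A\sigma^2)^{d+1}2^d\le\frac14(2c/3)^{2d}.$$
Take $\tau=\rho^2\sigma/2$. When both bounds hold, Lemma \ref{l:coord} and the inequalities of Jensen and Minkowski give
$$T_\tau(f^2)(\xi)\ge5^{-d}\,T_{\rho^2}\big((T_\sigma\psi)^2\big)(\xi)\ge\tfrac14\,5^{-d}(2c/3)^{2d}\ge(c^2/45)^d.$$
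So $c_0=c^2/45$ works. \hfill$\Box$

\subsection{Proof of Proposition \ref{p:upper}}\label{s:upper}
We have $|m|\ge\deg m$ and $At^2\le1$. Hence (\ref{F}) gives, for $\xi\in\Xi_d(A)$,
$$\E Q(\xi)\le\sum_{j=1}^dB^jA(At^2)^j\sum_l\|p_{l,j}\|_2^2=\sum_{j=1}^dA^{1-j}\sum_l\|p_{l,j}\|_2^2\le1.$$
Markov's inequality bounds the type I error by $\alpha$.

Let $S$ be nonempty, and write $e_\mu=\ell_{\mu/(C\eps)}$. Consider the compact self-adjoint operators on the centered part of $\overline V_d$, with the operator norm. By assumption, the convex hull of $\{e_\mu\otimes e_\mu:\mu\in S\}$ is at distance at least $1/\alpha$ from $0$. By the Hahn--Banach theorem, there is a self-adjoint operator $W$ of trace norm one such that $\langle We_\mu,e_\mu\rangle\ge1/\alpha$ for all $\mu\in S$. Write its positive part as $\sum_lp_l\otimes p_l$. Then $\sum_l\|p_l\|_2^2\le1$, and
$$\sum_l\langle p_l,e_\mu\rangle^2\ge1/\alpha\qquad\text{for all }\mu\in S.$$

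Fix $\mu\in S$ and $\xi\in\Xi_d(A)$. By the triangle inequality in $\ell^2$, some $j\le d$ satisfies $\sum_l\langle p_{l,j},e_\mu\rangle^2\ge4^{-j}/\alpha$. So there is a unit sequence $(u_l)$ such that $p=\sum_lu_lp_{l,j}$ satisfies $\langle p,e_\mu\rangle^2\ge4^{-j}/\alpha$. Put
$$f=(T_tp)(\tau\mu/\eps+\cdot\,).$$
Since $t\le1/2$, we have $T_tp\in L^4(\gamma)$. Its translates are therefore square-integrable, and $f\in\overline V_j$. By (\ref{shift}) and $t\tau=1/C$, we have $\E f=\langle p,e_\mu\rangle$. By Cauchy--Schwarz,
$$Q(\mu/\eps+\xi)\ge B^j\,T_\tau\big[(T_tp)^2\big](\mu/\eps+\xi)=B^j\,T_\tau(f^2)(\xi).$$
Apply Proposition \ref{p:small} with degree $j$. With probability at least $1-\beta$, the right-hand side is at least $(Bc_0/4)^j/\alpha=1/\alpha$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p:lower}}\label{s:lower}
By scaling, let $\eps=1$. Choose a prior with $\lambda_d(\pi,1)<1/\alpha$, and let $P_\pi$ be the law of $\mu+Z$ with $\mu\sim\pi$. By (\ref{shift}),
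$$\E_\pi\big(\E g(\mu+Z)\big)^2\le(1+1/\alpha)\|g\|_2^2\qquad\text{for }g\in V_d.$$
For $p\in V_d$, the Hermite coefficients of $p(\mu+\cdot)$ are $\E\,\partial^mp(\mu+Z)/\sqrt{m!}$, and $\partial^mp\in V_d$. Therefore
$$\int p^2\,dP_\pi\le(1+1/\alpha)\sum_m\frac{\|\partial^mp\|_2^2}{m!}=(1+1/\alpha)\sum_m2^{|m|}\hat p(m)^2.$$
Let $\nu=(1-2\alpha)\gamma+2\alpha P_\pi$. Since $1+(2\alpha+2)2^{|m|}\le4^{1+|m|}$, a noise of law $\nu$ belongs to $\Xi_d(4)$. A test of level $\alpha$ under $\nu$ rejects with probability at most $1/2$ under $P_\pi$. Its type II error is then at least $1/2$ for some $\mu\in S$ and $\xi=Z$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm1}}\label{s:thm1}
The map $r\mapsto\lambda_d(S_r,\eps)$ is non-decreasing, so Propositions \ref{p:upper} and \ref{p:lower} give the first display. If $\Theta$ is star-shaped, then $C^{-1}S_{Cr}\subset S_r$. Hence $\lambda_d(S_{Cr},C\eps)\ge\lambda_d(S_r,\eps)$, which gives the second claim.

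For the last claim, it suffices to show that $\chi_d^2(\pi,\eps)<1/\alpha$ implies $\lambda_d(\pi',4\eps)<1/\alpha$ for some prior $\pi'$ on the support of $\pi$. Put
$$w_j=\frac{|\langle\mu,\mu'\rangle|^j}{j!\,\eps^{2j}},\qquad G=\sum_{j=1}^dw_j.$$
For odd $j$ we have $w_j^2\le2w_{j-1}w_{j+1}$, so $w_j\le w_{j-1}/2+w_{j+1}$. Since $d$ is even and the terms of (\ref{chi}) are nonnegative,
$$\E G\le\tfrac12+\tfrac52\chi_d^2(\pi,\eps)\le3/\alpha.$$
The set of $\mu$ with $\int G\,d\pi(\mu')\le6/\alpha$ thus has mass at least $1/2$. Let $\pi'$ be $\pi$ conditioned on this set. At noise level $4\eps$ the kernel is bounded in absolute value by $G/16$. Bounding the eigenvalue by the largest absolute row sum gives $\lambda_d(\pi',4\eps)\le12/(16\alpha)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p:exact}}\label{s:exact}
Let $\eps=1$, take $d=k$ in the definition of $\ell_\mu$, and put $g=\E_\pi\ell_{\sqrt3\mu}$ and $u=1/(4\alpha)$. By Nelson's inequality and (\ref{chi}),
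$$\|g\|_4\le\|\E_\pi\ell_{3\mu}\|_2=\chi_k(\pi,1/3)\le\tfrac18\chi_k(\pi,1/24)\le u/2.$$
Hence $\mathcal G=\{T_{1/\sqrt2}(g^4)\le u^4\}$ satisfies $\gamma(\mathcal G^c)\le1/16$.

Let $z,z'\sim\gamma$ and $\mu\sim\pi$ be independent, and let $\rho=\sqrt{2/3}$. The vectors $w=\rho z+\bar\rho z'$ and $w'=\bar\rho z-\rho z'$ are independent with law $\gamma$. We claim that
\begin{equation}\label{cut}
\E\big[\mathbf 1_{\mathcal G}(z)\,|g(z')|\ \big|\ w\big]\le u.
\end{equation}
Put $F_w(x)=g(\bar\rho w+\rho x)^4$. Since $z'=\bar\rho w-\rho w'$, we have
$$n_w^2:=\E[g(z')^2\mid w]=\int\sqrt{F_w}\,d\gamma.$$
Since $z=\rho w+\bar\rho w'$, a direct substitution gives $T_{1/\sqrt2}(g^4)(z)=T_{1/2}F_w(w')$. By (\ref{rev}) and Markov's inequality, $\Pr(z\in\mathcal G\mid w)\le u^4/n_w^4$. By Cauchy--Schwarz, the left-hand side of (\ref{cut}) is at most $n_w(1\wedge u^2/n_w^2)\le u$.

Let $P_\pi$ be the law of $\mu+w$, and define the measure $P'=\Pr(z\in\mathcal G,\ \mu+w\in\cdot\,)$. For $p\in V_k$ and fixed $z$, the function $p(\rho z+\bar\rho\,\cdot)$ lies in $V_k$. Also $\mu+w=\rho z+\bar\rho(z'+\sqrt3\mu)$. So (\ref{shift}) gives
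$$\int p\,dP'=\E\big[\mathbf 1_{\mathcal G}(z)(1+g(z'))\,p(w)\big]=\int p\,\varphi\,d\gamma,$$
where $\varphi(w)=\E[\mathbf 1_{\mathcal G}(z)(1+g(z'))\mid w]$. By (\ref{cut}), $-u\le\varphi\le1+u$. Consequently
$$\nu=\frac{P'+(1+u-\varphi)\gamma}{1+u}$$
is a positive measure with $\int p\,d\nu=\E p$ for all $p\in V_k$. It is therefore the law of a noise in $\mathcal M_k$. If a rejection region $\mathcal R$ has $\nu(\mathcal R)\le\alpha$, then
$$P_\pi(\mathcal R)\le P'(\mathcal R)+\gamma(\mathcal G^c)\le(1+u)\alpha+1/16\le9/16.$$
The type II error is thus at least $7/16>\beta$ for some $\mu\in S$ and $\xi=Z$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p:ex}}\label{s:ex}
\noindent\emph{(i)} For a prior on $S_r$, the vector $\vartheta_i=(\E\theta_i^2)^{1/2}$ lies in $\mathcal E_a$ and has norm at least $r$. We have
$$\lambda_1^{\rP}(\pi,\eps)=\|\E\mu\mu^\top\|_{\mathrm{op}}/\eps^2\ge\max_ib_i^2\vartheta_i^2/\eps^2,$$
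with equality when $\theta$ is a fixed vector with independent random signs. Theorem \ref{thm1} gives the first formula.

By (\ref{chi}), both $(\chi_2^{\rP})^2$ and $(\chi_1^{\rC})^2$ are at least $\sum_ib_i^4\vartheta_i^4/(2\eps^4)$. Proposition \ref{p:upper} gives the upper bound in the second formula. The lower bound is classical. Under $\xi=Z$, random signs on the maximizer give a $\chi^2$-divergence $\prod_i\cosh(b_i^2\theta_i^2/\eps^2)-1\le e^{1/2}-1$, hence a total variation distance below $1/2$.

\medskip\noindent\emph{(ii)} On $S_r$ we have $\sum_i\mu_i^{2j}\ge s(r^2/s)^j$. Keeping the even powers in (\ref{chi}) and using Cauchy--Schwarz in $i$,
$$\chi_1^{\rC}(S_r,\eps)^2\ge\frac{s^2}n\Big(\cosh\frac{r^2}{s\eps^2}-1\Big).$$
This gives the upper bound. The matching lower bound holds already for $\xi=Z$ \cite{Baraud,CCT}.

For $s=1$ and $j\le d$, every prior on $S_r$ satisfies
$$\lambda_d^{\rP}(\pi,\eps)\ge\max_i\frac{\E\mu_i^{2j}}{j!\,\eps^{2j}}\ge\frac{(r/\eps)^{2j}}{n\,j!}.$$
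The uniform prior on $r$ times the basis vectors has $\lambda_d^{\rP}=\sum_{j=1}^d(r/\eps)^{2j}/(n\,j!)$. Theorem \ref{thm1} and $(j/e)^j\le j!\le j^j$ conclude.

\medskip
For (iii) and (iv), write $R=\langle\mu,\mu'\rangle$. We use two criteria, with a large constant $C_1$ and a small constant $c_1$.
\begin{enumerate}
\item[(a)] If every prior on $S$ has $\E R^j\ge(C_1j\eps^2)^j$ for some $1\le j\le k/2$, then $S$ is detectable under $\Xi^{\rP}_{\lfloor k/2\rfloor}(A)$.
\item[(b)] Suppose that a prior on $S$ is carried by $\{0,\pm h\}^n$ with $h^2\le c_1\eps^2$, and that $\E|R|^j\le(c_1j\eps^2)^j$ for $1\le j\le2k$. Then $S$ is not detectable under $\mathcal M_k^{\rC}$.
\end{enumerate}
Criterion (a) follows from Proposition \ref{p:upper}, since $\lambda_d\ge\chi_d^2\ge\E R^j/(j!\,\eps^{2j})$ for $j\le d$.

For (b), write $\mu=h\omega$, $\eps'=\eps/24$ and $x=(h/\eps')^2\le1$. Then
$$\chi_k^{\rC}(\pi,\eps')^2=\sum_{J,J'}(\sinh x)^{|J|}(\cosh x-1)^{|J'|}\Big(\E\prod_{i\in J}\omega_i\prod_{i\in J'}\omega_i^2\Big)^2,$$
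where $J,J'$ are disjoint and $1\le|J|+|J'|\le k$. Since $\sinh x\le2x$ and $\cosh x-1\le2x^2$, each term is at most the term $m=\mathbf 1_J+2\cdot\mathbf 1_{J'}$ of $\chi_{2k}^{\rP}(\pi,\eps'/\sqrt2)^2$. The latter quantity is at most $\sum_{j\ge1}(2e\cdot24^2c_1)^j\le1$, and Proposition \ref{p:exact} applies.

We also note that $\E\langle v,v'\rangle^j=\|\E v^{\otimes j}\|^2$ for independent copies $v,v'$, and that this is convex in the law of $v$. On an orbit of a compact group of orthogonal maps, it is therefore minimized by the uniform law.

\medskip\noindent\emph{(iii)} For $u,u'$ uniform on the unit sphere,
$$\E\langle u,u'\rangle^{2l}=\prod_{i=0}^{l-1}\frac{2i+1}{N+2i}\ge\Big(\frac l{e(N+2l)}\Big)^l.$$
Hence every prior on $S_r$ has $\E R^j\ge r^{2j}(j/(4eN))^{qj/2}$ for even $j\le N$. Apply (a) with the largest even $j\le(k/2)\wedge N$, which is at least $(k\wedge N)/4$.

Conversely, take $\mu=r\,u^{\otimes q}$ with $u$ uniform on $\{\pm N^{-1/2}\}^N$. Then $h=rN^{-q/2}$. Khintchine's inequality gives $(\E|R|^j)^{1/j}\le r^2(1\wedge qj/N)^{q/2}$, and (b) yields the lower bound.

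\medskip\noindent\emph{(iv)} Put $h=r/s$, and let $O$ be the size of the intersection of two independent uniform $s$-subsets of $\{1,\dots,N\}$. Every prior on $S_r$ has $\E R^j\ge h^{2j}(\E O^j)^2$, with equality for the uniform prior of height $h$.

The factorial moments of $O$ are at most those of a Poisson variable of mean $s^2/N$. Thus $(\E O^j)^{1/j}\le s\wedge(s^2/N+j)$. For the uniform prior and $j\le2k$, it follows that
$$(\E R^j)^{1/j}/j\le h^2\big(2s^4/N^2+4(k\wedge s)\big),$$
and (b) gives the lower bound.

Criterion (a) with $j=1$ gives the upper bound $C'N^2/s^2$. Now let $j=\lfloor(k/2)\wedge s\rfloor\ge(k\wedge s)/4$. If $j<\log N$, then $s^2\log^2N/(k\wedge s)\ge N^2/(4s^2)$ because $s\ge\sqrt N$, and there is nothing more to prove. Otherwise put $l=\lfloor j/\log N\rfloor$, so that $1\le l\le s$. Since $\Pr(O\ge l)\ge N^{-l}$,
$$(\E O^j)^{1/j}\ge l/e\ge j/(2e\log N).$$
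Criterion (a) then gives the upper bound $C's^2\log^2N/(k\wedge s)$. \hfill$\Box$

\end{document}
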